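\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}

\begin{document}
\title{Constants of Motion for Alternating Play:\\ A Rigidity Theorem for Smooth Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating gradient play in bilinear games conserves a quadratic function. We show that this law characterizes Euclidean geometry among smooth regularizers with positive definite Hessian. Fix any dimensions and step sizes, consider the zero-sum games with a linearly stable interior equilibrium, and factor out the linear invariants that come from the kernels of the payoff matrix. Alternating mirror descent has, in every such game, a smooth constant of motion with a nonconstant Taylor series at the equilibrium if and only if both regularizers are quadratic. For any other pair of analytic regularizers, a Baire-generic game has no nonconstant analytic constant of motion near the equilibrium, and almost every game has no smooth one with nonzero Hessian there. The proof reduces arbitrary regularizers to explicit model families by a theorem on holomorphic foliations, and excludes these families by arithmetic in cyclotomic fields.
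\end{abstract}

\section{Introduction}
Conservation laws explain much of what is known about learning in zero-sum games. When there is an interior equilibrium, continuous-time mirror descent conserves an energy, whatever the regularizer \cite{Hof,MPP}. In discrete time, one exact law stands out. If the players take turns performing Euclidean gradient steps, a perturbed energy is conserved. Bailey, Gidel and Piliouras \cite{BGP} found this law in zero-sum games. Piliouras and Wang \cite{PW} found its counterpart in bipartite coordination games, and proposed to measure the order in a learning dynamic by its supply of invariant functions.

The reach of this program depends on whether the Euclidean law is the first of many. There is a reason to hope so. With any regularizer, alternating mirror descent is a symplectic integrator, and it conserves a formal power series in the step size, the modified Hamiltonian \cite{WTP,KWW}. Even if this series diverges for a familiar regularizer, it might converge for a well-designed one. This leads to a classification problem.

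\emph{For which regularizers does alternating play have a constant of motion?}

\paragraph{Our results and contributions.}
We consider zero-sum games with a linearly stable interior equilibrium, and smooth regularizers with positive definite Hessian. Linear invariants due to the kernels of the payoff matrix are factored out. Dimensions and step sizes are arbitrary.
\begin{enumerate}
\item Every such game has a smooth constant of motion that is not flat at the equilibrium if and only if both regularizers are quadratic (Theorem \ref{thm:main}).
\item For analytic regularizers that are not both quadratic, a Baire-generic game has no nonconstant analytic constant of motion, and almost every game has no smooth one with nonzero Hessian at the equilibrium. When a player has a one-dimensional strategy space, almost every game has only flat smooth constants of motion, at all but countably many stable scalings of the step sizes (Theorem \ref{thm:analytic}).
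\item For the same regularizers, the modified Hamiltonian diverges in almost every game, and in a generic coordination game the formula of \cite{PW} has no analogue that is analytic in the state and the two step sizes (Corollary \ref{cor:closed}).
\end{enumerate}
Multiplicative weights, the log-barrier and the non-quadratic Tsallis entropies are special cases. So is the St\"ormer--Verlet method for an arbitrary nonlinear analytic restoring force (Corollary \ref{cor:verlet}).

\subsection{Related Work}
\textbf{Invariants of alternating play.} Approximate conservation of the modified Hamiltonian gives the regret bounds of \cite{WTP,KWW}, and recently logarithmic regret \cite{NK}. Katona, Wang and Wibisono \cite[Appendix E]{KWW} list the known cases of exact conservation: quadratic Hamiltonians, a logarithmic example without a fixed point, and the maps of Suris \cite{Suris}. Suris's classification is planar, has quadratic kinetic energy, and assumes a particular form for the integral. We assume no form for the invariant function, and our two theorems assume no regularity in its dependence on the game.

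\textbf{Non-integrability and rigidity.} That resonances obstruct first integrals is due to Poincar\'e \cite{Poi}. This gives non-integrability of generic systems \cite{Sie,Zeh,CSW}, when infinitely many Taylor coefficients may be perturbed. There are also criteria for individual planar maps \cite{CGM}. Here the regularizers are arbitrary but fixed, and only finitely many payoffs vary. The closest rigidity theorems that we know concern twist maps with periodic potentials. Bialy and MacKay \cite{BM} assume that there are no conjugate points in the whole phase space. Arnaud, Massetti and Sorrentino \cite{AMS} study tori of periodic points in deformations of a map with an entire holomorphic extension. Our hypotheses are local. The theorem of Ge and Marsden \cite{GM} concerns conservation of the unperturbed energy.

The normal forms and the construction of almost periodic points \cite{BL} used below are classical, and Lemma \ref{lem:ray} is an instance of Bott's vanishing argument \cite{Bott}. The main new ingredient is Theorem \ref{thm:res}.

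\section{Preliminaries}
\textbf{Notations} Smooth means $C^\infty$, and analytic means real analytic. A set is \emph{meager} if it is a countable union of nowhere dense sets. The strategy spaces have dimensions $n_1$ and $n_2$, and $k=\min(n_1,n_2)$. We write $\mathbf e_j$ for the standard basis vectors.

\begin{assumption}\label{ass}
$F$ and $G$ are smooth functions with positive definite Hessians on connected open sets $U\subset\R^{n_1}$ and $V\subset\R^{n_2}$.
\end{assumption}
This is assumed throughout. The functions $F,G$ are the convex conjugates of the regularizers, and the strategies are $x=\nabla F(u)$ and $y=\nabla G(v)$. A regularizer is quadratic exactly when its conjugate is. Multiplicative weights on $n_1+1$ actions corresponds to $F(u)=\log(1+\sum_ie^{u_i})$. A complete bipartite network corresponds to sums of functions of separate blocks of variables.

\paragraph{Alternating Play}
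Up to a constant, a zero-sum game with interior equilibrium $(x^*,y^*)=(\nabla F(u^*),\nabla G(v^*))$ has payoff $\langle x-x^*,A(y-y^*)\rangle$. We identify it with the triple $(u^*,v^*,A)$. Alternating mirror descent with step sizes $\eta_1,\eta_2>0$ is the map $T(u,v)=(u',v')$ given by
\begin{equation}\label{eq:amd}
u'=u+\eta_1A(\nabla G(v)-y^*),\qquad v'=v-\eta_2A^\top(\nabla F(u')-x^*).
\end{equation}
Replacing $\eta_2$ by $-\eta_2$ gives the coordination game with the same payoff.

Let $\sigma_1,\dots,\sigma_k$ be the singular values of $\sqrt{\eta_1\eta_2}\,\nabla^2F(u^*)^{1/2}A\nabla^2G(v^*)^{1/2}$. The game is \emph{stable} if all $\sigma_j\in(0,2)$. Every game of full rank is stable for small step sizes. Let $\G$ be the open set of stable games, and let $\G^\times\subset\G$ be the open subset where $(D^3F(u^*),D^3G(v^*))\neq0$.

\paragraph{Constants of Motion}
The map $T$ preserves the \emph{leaf} $(u^*+\operatorname{im}A)\times(v^*+\operatorname{im}A^\top)$, which is the whole space when $A$ is invertible. A \emph{constant of motion} is a real function $\Phi$ on a neighborhood of $(u^*,v^*)$ in the leaf such that $\Phi\circ T=\Phi$ near that point. It is \emph{flat} if all its derivatives of positive order vanish there. Otherwise its \emph{leading form} is the first nonzero homogeneous term of positive degree in its Taylor expansion.

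\paragraph{Frames and Modes}
Replacing $F(u)$ by $F(\eta_1u)/\eta_1$, and $G$ likewise, we take $\eta_1=\eta_2=1$ in the proofs of the theorems. A \emph{frame} is a tuple $e=(u^*,v^*,E_1,E_2)$ with $E_i\in\R^{n_i\times k}$ and
\[
E_1^\top\nabla^2F(u^*)E_1=E_2^\top\nabla^2G(v^*)E_2=I.
\]
Frames form a manifold $\F$, and $\F^\times$ is defined like $\G^\times$. For $\theta\in(0,\pi)^k$ put $\sigma_j=2\sin(\theta_j/2)$, $\Sigma=\operatorname{diag}(\sigma_j)$ and $A=E_1\Sigma E_2^\top$. By the singular value decomposition, this maps $\F\times(0,\pi)^k$ onto $\G$. It is a local diffeomorphism over the open dense set of full measure where the $\sigma_j$ are distinct. We may therefore prove that a set of games is meager or null in the parameters $(e,\theta)$.

On the leaf write $u=u^*+E_1\xi$ and $v=v^*+E_2\zeta$. Let $\tilde F(\xi)$ and $\tilde G(\zeta)$ be $F$ and $G$ minus their affine parts at the equilibrium. Their Hessians at $0$ are the identity, and $T$ becomes
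\begin{equation}\label{eq:red}
\xi'=\xi+\Sigma\nabla\tilde G(\zeta),\qquad \zeta'=\zeta-\Sigma\nabla\tilde F(\xi').
\end{equation}
This map preserves $\sum_j\sigma_j^{-1}d\xi_j\wedge d\zeta_j$. In the coordinates
\[
z_j=(\xi_j-ie^{i\theta_j/2}\zeta_j)/\sqrt{\sin\theta_j}
\]
it is a symplectic map near $0\in\C^k$, with linear part $L_\theta=\operatorname{diag}(e^{i\theta_j})$. We call $z_j$ the $j$th \emph{mode}. We call $\theta$ \emph{irrational} if $\theta_1,\dots,\theta_k,\pi$ are linearly independent over $\Q$. A leading form is $L_\theta$-invariant, so for irrational $\theta$ it is a polynomial in $|z_1|^2,\dots,|z_k|^2$.

\paragraph{Resonances}
A \emph{resonance of order $N\ge3$} is an angle $\vartheta=2\pi h/N\in(0,\pi)$ with $\gcd(h,N)=1$. If $N$ has $r$ distinct prime factors, inclusion--exclusion shows that an interval of length $M$ contains at least $2^{-r}M-2^r$ integers coprime to $N$. Since $2^r=N^{o(1)}$,
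\begin{equation}\label{eq:gap}
\text{the resonances of order $N$ divide $(0,\pi)$ into intervals of length at most $N^{-1+o(1)}$.}
\end{equation}

\section{Rigidity of Invariant Functions}
\subsection{Main Theorems}
\begin{theorem}\label{thm:main}
Let $F,G$ satisfy Assumption \ref{ass}, and fix $\eta_1,\eta_2>0$. For all games in $\G^\times$ outside a meager set, every smooth constant of motion is flat. Every stable game has a smooth constant of motion that is not flat if and only if $F$ and $G$ are both quadratic.
\end{theorem}

\begin{theorem}\label{thm:analytic}
Suppose in addition that $F,G$ are analytic and not both quadratic.
\begin{enumerate}
\item For all stable games outside a meager set, every analytic constant of motion is constant near the equilibrium.
\item For Lebesgue almost every stable game, every smooth constant of motion has zero gradient and zero Hessian at the equilibrium.
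\item Let $k=1$. For almost every $(u^*,v^*,A)$, and all but countably many $s>0$ for which $(u^*,v^*,sA)$ is stable, every smooth constant of motion of that game is flat.
\end{enumerate}
\end{theorem}
Multiplying $A$ by $s$ is the same as multiplying both step sizes by $s$.

\subsection{Consequences}
The continuous-time energy is $H_0=F(u)-\langle x^*,u\rangle+G(v)-\langle y^*,v\rangle$. For $\eta_1=\eta_2=\eta$, the modified Hamiltonian is a formally conserved series $H_0+\eta H_1+\cdots$ \cite{KWW,NK}.

\begin{corollary}\label{cor:closed}
Let $F,G$ be analytic and not both quadratic.
\begin{enumerate}
\item For almost every $(u^*,v^*,A)$, the modified Hamiltonian diverges: it is not the expansion of a function analytic in $(u,v,\eta)$ near $(u^*,v^*,0)$.
\item For $(u^*,v^*,A)$ outside a meager set, the following holds. If $\Phi(u,v,\eta_1,\eta_2)$ is analytic near $(u^*,v^*,0,0)$ and is conserved in the coordination game for all small $\eta_1,\eta_2>0$, then near that point its restriction to the leaf depends only on $\eta_1,\eta_2$.
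\end{enumerate}
\end{corollary}
\begin{proof}
Discard the matrices of deficient rank, and the exceptional sets of Theorem \ref{thm:analytic} for all rational step sizes (the null sets for part 1, the meager sets for part 2). An analytic modified Hamiltonian would be conserved, and would have positive definite Hessian for small rational $\eta$. This proves part 1. In part 2, the identity $\Phi\circ T=\Phi$ continues analytically to $\eta_2<0$, where the game is zero-sum. So $\Phi$ is constant on the leaf near the equilibrium for all small rational $\eta_1>0>\eta_2$, and then for all small $\eta_1,\eta_2$ by analyticity.
\end{proof}
In the quadratic case, $\eta_1\eta_2$ times the invariant of \cite[Theorem 4.1]{PW} is a polynomial of exactly the kind that part 2 excludes.

\begin{corollary}\label{cor:verlet}
Let $f$ be analytic and not affine on an open interval, with $f'>0$. For all but countably many $x^*$, and then for all but countably many $h\in(0,2/\sqrt{f'(x^*)})$, the recurrence
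\[
x_{t+1}-2x_t+x_{t-1}=-h^2\big(f(x_t)-f(x^*)\big)
\]
has no nonconstant analytic invariant function near $(x^*,x^*)$.
\end{corollary}

\begin{remark}
Exceptional parameters do occur. For $f(x)=2x-x/(1+x^2)$, $x^*=0$ and $h=1$, the recurrence is McMillan's map \cite{McM}, which conserves $x^2y^2+x^2+y^2-xy$. So Theorem \ref{thm:analytic} cannot be stated for every game.
\end{remark}

\subsection{Our Perspective}
Following Poincar\'e, we need many resonant coefficients of $T$ to be nonzero. They are polynomials in derivatives of $F$ and $G$ of arbitrarily high order, and we know nothing about these derivatives. But a change of payoffs can move the equilibrium anywhere. A coefficient that vanishes in all games therefore gives a differential equation for the regularizer. We show that if a system of these equations has a non-quadratic solution, then it has one in an explicit family of powers, logarithms and exponentials. For these families, nonvanishing is a question of arithmetic. Section \ref{sec:res} carries out this argument, and Section \ref{sec:dyn} draws the dynamical conclusions.

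\section{Resonances of Alternating Play}\label{sec:res}
\subsection{Resonance Polynomials}
Let $\theta_1=\vartheta$ be a resonance of order $N$, and put
\[
q=e^{i\vartheta/2},\qquad\lambda=q^2,\qquad[m]=\frac{\sin(m\vartheta/2)}{\sin(\vartheta/2)}.
\]
We look for a complex formal curve $(\xi,\zeta)=(X(w),Y(qw))$ on which $T$ acts by $w\mapsto\lambda w$. Write $X=\sum_{m\ge1}X_mw^m$ and $Y=\sum_{m\ge1}Y_mw^m$, with $X_1=\mathbf e_1$ and $Y_1=i\mathbf e_1$. Let $\phi_m$ and $\psi_m$ be the coefficients of $w^m$ in $\nabla\tilde F(X)-X$ and $\nabla\tilde G(Y)-Y$. They involve only coefficients of $X,Y$ of index less than $m$. By \eqref{eq:red}, the invariance equations are
\begin{equation}\label{eq:curve}
i\sigma_1[m]X_m=\Sigma(Y_m+\psi_m),\qquad i\sigma_1[m]Y_m=-\Sigma(X_m+\phi_m).
\end{equation}
The $l$th components form a $2\times2$ system with determinant $\sigma_l^2-\sigma_1^2[m]^2$. For $l\ge2$ this never vanishes if $\theta_l/\pi\notin\Q$. For $l=1$ it equals $-\sigma_1^2[m-1][m+1]$, which is nonzero for $2\le m\le N-2$ and zero for $m=N-1$. So the curve is determined up to degree $N-2$. It extends to degree $N-1$ if and only if the first component of $\phi_{N-1}-i[N-1]\psi_{N-1}$ vanishes. We call this number the \emph{obstruction}. The same construction applies to any mode.

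\begin{definition}
The parameter $(e,\theta)$ is \emph{active for mode $j$} if $\theta_j$ is a resonance, the other $\theta_l$ together with $\pi$ are linearly independent over $\Q$, and the obstruction of mode $j$ is nonzero.
\end{definition}

For $k=1$ write $\tilde F'(x)=x+\sum_{m\ge2}a_mx^m$ and $\tilde G'(y)=y+\sum_{m\ge2}b_my^m$ as formal series. Then \eqref{eq:curve} gives
\begin{equation}\label{eq:rec}
([m]^2-1)X_m=\phi_m-i[m]\psi_m,\qquad([m]^2-1)Y_m=\psi_m+i[m]\phi_m,
\end{equation}
and the obstruction is a universal polynomial $R_\vartheta(a,b)$ with algebraic coefficients. Give $a_m$ and $b_m$ the weight $m-1$. Induction in \eqref{eq:rec} shows that $R_\vartheta$ is homogeneous of weight $N-2$, and that
\begin{equation}\label{eq:lead}
R_\vartheta(a,0)\in a_{N-1}+\C[a_2,\dots,a_{N-2}],\qquad R_\vartheta(0,b)=-i^N[N-1]\,R_\vartheta(b,0).
\end{equation}
For example, $R_{2\pi/3}=a_2+ib_2$.

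\subsection{Nonvanishing of Resonances}
Let $f,g$ be smooth real functions with positive derivatives on open intervals. Put
\[
a_m(s)=\frac{f^{(m)}(s)}{m!\,f'(s)^{(m+1)/2}},\qquad b_m(t)=\frac{g^{(m)}(t)}{m!\,g'(t)^{(m+1)/2}}.
\]
These are the coefficients above when $F'=f$, $G'=g$ and the equilibrium is $(s,t)$.

\begin{theorem}\label{thm:res}
If $f$ and $g$ are not both affine, there is an infinite set $\N$ of integers such that $R_\vartheta(a(s),b(t))\not\equiv0$ for every resonance $\vartheta$ whose order lies in $\N$.
\end{theorem}

The proof uses two lemmas, which are proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:ray}
Give the coordinates of $\C^n$ positive integer weights $w_i$, and let $W=\sum_iw_ix_i\partial_i$ generate the weighted scaling. Let $D$ be a polynomial vector field that raises weight by one. Let $\mathcal X$ be an algebraic set that contains a nonzero point and is invariant under the scaling and under the local flow of $D$. Then $D(x)\in\C\,W(x)$ at some nonzero $x\in\mathcal X$.
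\end{lemma}

\begin{lemma}\label{lem:models}
Suppose that one of the following holds:
\begin{enumerate}
\item[(A)] $b=0$ and $a_m=\frac1{m!}\prod_{j=1}^{m-1}(\mu+j\nu)$, where $\mu,\nu\in\C$ and $\mu+\nu\ne0$;
\item[(B)] $a_m=a_2^{m-1}$ and $b_m=b_2^{m-1}$, where $a_2,b_2$ are real and not both zero.
\end{enumerate}
Then there are infinitely many $N$ such that $R_\vartheta(a,b)\ne0$ for every resonance of order $N$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:res}]
Let $S$ be the set of resonances with $R_\vartheta(a(s),b(t))\equiv0$. We may assume that $S$ contains some $\vartheta_0$, of order $N_0$. By Lemma \ref{lem:models}, it suffices to find a point of type (A) or (B) at which $R_\vartheta$ vanishes for all $\vartheta\in S$.

Let $\A=\C[a_2,a_3,\dots]$. Along the curve $a(s)$, the operator $f'(s)^{-1/2}\,d/ds$ acts on $\A$ as the derivation
\begin{equation}\label{eq:D}
Da_m=(m+1)(a_{m+1}-a_2a_m),
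\end{equation}
which raises weight by one. The ideal $\mathcal I$ of polynomials that vanish on the curve is $D$-invariant. Let $\mathcal J$ be the span of the top-weight parts of the elements of $\mathcal I$. It is a proper homogeneous ideal, and it is also $D$-invariant. For $\vartheta\in S$ and any fixed $t$, the polynomial $R_\vartheta(\,\cdot\,,b(t))$ lies in $\mathcal I$. Taking its top-weight part gives
\[
R_\vartheta(\,\cdot\,,0)\in\mathcal J\qquad\text{for all }\vartheta\in S.
\]

By \eqref{eq:lead} and \eqref{eq:D}, $D^jR_{\vartheta_0}(\,\cdot\,,0)$ is a nonzero multiple of $a_{N_0-1+j}$ plus a polynomial in the earlier variables. The quotient of $\A$ by these polynomials, for all $j\ge0$, is therefore $\C[a_2,\dots,a_{N_0-2}]$, and $D$ descends to it. So the zero set $\mathcal X$ of $\mathcal J$ is an algebraic set in $\C^{N_0-3}$, invariant under the scaling and under the flow of $D$. Every $a_m$ is a homogeneous polynomial function on it.

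Suppose that $\mathcal X\ne\{0\}$. Lemma \ref{lem:ray} gives a nonzero point of $\mathcal X$ and a number $\kappa$ such that $Da_m=\kappa(m-1)a_m$ at that point for all $m$. By \eqref{eq:D}, this says that
\[
a_{m+1}=a_m\frac{\mu+m\nu}{m+1},\qquad\mu=a_2-\kappa,\quad\nu=a_2+\kappa.
\]
The point is nonzero, so $\mu+\nu=2a_2\ne0$. It is the required point of type (A).

Suppose that $\mathcal X=\{0\}$. By the Nullstellensatz, $\mathcal J$ contains all homogeneous polynomials of large weight. So every polynomial is congruent modulo $\mathcal I$ to one of bounded weight, and $\A/\mathcal I$ is finite-dimensional. Hence $a_2(s)$ is a root of a fixed nonzero polynomial, and is constant. By \eqref{eq:D} and induction, $a_m(s)=a_2^{m-1}$.

By \eqref{eq:lead}, the same argument applies to $g$. It gives a point of type (A), unless $b_m(t)=b_2^{m-1}$ with $b_2$ constant. In the one remaining case, $(a(s),b(t))$ is itself a point of type (B), because $f$ and $g$ are not both affine.
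\end{proof}

\subsection{From One Dimension to Many}
For a frame $e$, let $R^j_\vartheta(e)$ be $R_\vartheta$ evaluated at the Taylor coefficients of $s\mapsto\partial_j\tilde F(s\mathbf e_j)$ and $t\mapsto\partial_j\tilde G(t\mathbf e_j)$ at $0$.

\begin{lemma}\label{lem:frames}
Fix a mode $j$.
\begin{enumerate}
\item For every nonempty open $O\subset\F^\times$, we have $R^j_{2\pi/3}\not\equiv0$ on $O$. There is also an infinite set $\N$ such that $R^j_\vartheta\not\equiv0$ on $O$ for every resonance whose order lies in $\N$.
\item If $R^j_\vartheta(e)\ne0$ and $\theta_j=\vartheta$, then $(e,\theta)$ is active for mode $j$ for a dense set of values of the other $\theta_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The function $R^j_\vartheta$ depends only on $u^*,v^*$ and the $j$th columns $c_1,c_2$ of $E_1,E_2$. These columns are unit vectors for the two Hessians, and the projection from frames to such quadruples is open. A nonzero cubic form cannot vanish on a nonempty open subset of a unit sphere. So some frame in $O$ has $(a_2,b_2)\ne0$, that is, $R^j_{2\pi/3}\ne0$. Move its base points to $u^*+sc_1$ and $v^*+tc_2$, and renormalize $c_1,c_2$. For small $s,t$, the quadruple stays in the projection of $O$. Now apply Theorem \ref{thm:res} to $f(s)=\frac d{ds}F(u^*+sc_1)$ and $g(t)=\frac d{dt}G(v^*+tc_2)$.

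2. Take $j=1$. By \eqref{eq:curve}, the obstruction is a rational function of $(\sigma_2,\dots,\sigma_k)$. It is regular at the origin, because $[m]\ne0$ for $m<N$. At the origin, all components of $X$ and $Y$ except the first vanish, so its value is $R^1_\vartheta(e)\ne0$. It is therefore nonzero almost everywhere. The independence condition also holds almost everywhere.
\end{proof}

\section{Non-existence of Invariant Functions}\label{sec:dyn}
\subsection{Generic Games}
For a homogeneous polynomial $P$ on $\C^k=\R^{2k}$, let $\bar P(\rho)$ be the mean of $P$ over the torus $\{|z_j|=\rho_j\text{ for all }j\}$. It is a homogeneous polynomial in $\rho$.

\begin{proposition}\label{prop:kill}
Let $(e,\theta^0)$ be active for mode $j$, with a resonance of order $N>d\ge1$. Suppose that for every $\theta$ near $\theta^0$ there is a constant of motion $\Phi_\theta=P_\theta+O(|z|^{d+1})$, with $P_\theta$ homogeneous of degree $d$. Suppose that the $\Phi_\theta$ are defined and invariant on fixed neighborhoods of $0$, and are uniformly bounded in $C^{d,1}$. Then for every $\rho\in(0,\infty)^k$ there is a sequence $\theta\to\theta^0$ along which $\partial_j\bar P_\theta(\rho)\to0$.
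\end{proposition}
The proof is in Appendix \ref{app:B}. No continuity of $\Phi_\theta$ in $\theta$ is assumed.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Meagerness is local, so we work in a relatively compact open subset of $\F^\times\times(0,\pi)^k$. Consider integers $M$ so large that $T$ maps $\{|z|\le1/(2M)\}$ into $\{|z|\le1/M\}$ for all these parameters. Let $d\ge1$, and let $Z$ be a finite set of pairs $(j,\rho)$. Define $C(d,M,Z)$ to be the set of parameters for which there is a function $\Phi$ on $\{|z|\le1/M\}$ such that:
\begin{itemize}
\item $\|\Phi\|_{C^{d,1}}\le M$, and $\Phi\circ T=\Phi$ on $\{|z|\le1/(2M)\}$;
\item $\Phi=P+O(|z|^{d+1})$, with $P$ homogeneous of degree $d$ and $\|\bar P\|=1$;
\item $\partial_j\bar P(\rho)=0$ for all $(j,\rho)\in Z$.
\end{itemize}
This set is closed, by the Arzel\`a--Ascoli theorem. If $\theta$ is irrational and there is a smooth constant of motion that is not flat, then the parameter lies in some $C(d,M,\emptyset)$. The $\theta$ that are not irrational form a meager set. So it suffices to show that $C(d,M,\emptyset)$ has empty interior.

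Suppose that a nonempty open set $\mathcal W$ lies in $C(d,M,Z)$, and fix any $(j,\rho)$. By Lemma \ref{lem:frames} and \eqref{eq:gap}, the parameters that are active for mode $j$, with order greater than $d$, are dense in $\mathcal W$. By Proposition \ref{prop:kill} and Arzel\`a--Ascoli, each of them lies in $C(d,M,Z\cup\{(j,\rho)\})$. That set is closed, so it contains $\mathcal W$.

By induction, an open subset of $C(d,M,\emptyset)$ lies in $C(d,M,Z)$ for every finite $Z$. But a homogeneous polynomial of degree $d\ge1$ is determined by its gradient at finitely many suitable points of $(0,\infty)^k$. So some $C(d,M,Z)$ is empty. This proves the first statement.

If $F$ and $G$ are not both quadratic, then $\G^\times$ is nonempty and open. By Baire's theorem it contains a game whose smooth constants of motion are all flat. If both are quadratic, then $T=L_\theta$ conserves $\sum_j\sin\theta_j\,|z_j|^2=|\xi|^2+|\zeta|^2+\langle\xi,\Sigma\zeta\rangle$, the invariant of \cite{BGP}.
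\end{proof}

\subsection{Almost Every Game}
A meager set can have full measure. For analytic regularizers, analytic continuation carries the effect of a resonance far enough to reach almost every parameter. The next proposition is also proved in Appendix \ref{app:B}.

\begin{proposition}\label{prop:ae}
Let $F,G$ be analytic. Suppose that $R^j_{2\pi/3}(e)\ne0$, and that $R^j_\vartheta(e)\ne0$ for all resonances whose order lies in an infinite set $\N$. Then the following holds for almost every $\theta$, and for all but countably many $\theta$ if $k=1$. If $\Phi$ is a $C^d$ constant of motion with a leading form $P$ of degree $d$, then $P$ vanishes on the plane $\C\mathbf e_j$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
The sets $\G^\times$ and $\F^\times$ are now open and dense, so part 1 follows from Theorem \ref{thm:main}.

Each $R^j_\vartheta$ is analytic on $\F$. Apply Lemma \ref{lem:frames} within each connected component of $\F$. It shows that almost every frame satisfies the hypotheses of Proposition \ref{prop:ae} for all $j$. For $k=1$, the plane $\C\mathbf e_1$ is the whole leaf, and we obtain part 3.

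For irrational $\theta$, a leading form of degree at most two equals $\sum_jc_j|z_j|^2$, and it cannot vanish on all the planes $\C\mathbf e_j$. The parameters that admit a $C^{2,1}$ constant of motion with nonzero gradient or Hessian form a countable union of closed sets, by Arzel\`a--Ascoli. So they form a measurable set, which is null by Fubini's theorem. This is part 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:verlet}]
Take $F'=f$, $G(v)=v^2/2$, $A=h$ and unit step sizes, with equilibrium $(u^*,v^*)=(x^*,0)$. The functions $R_\vartheta(a(x^*),0)$ are analytic in $x^*$. By Theorem \ref{thm:res}, the hypotheses of Proposition \ref{prop:ae} hold for all but countably many $x^*$.
\end{proof}

\section{Conclusion}
In continuous time, every regularizer has a conserved energy. Under alternating play, among smooth regularizers with positive definite Hessian, only the quadratic ones keep such a law in all stable zero-sum games. For the others, arguments that apply to all games must use approximate invariants, as in \cite{KWW,NK}, or invariants that are flat or nonsmooth at the equilibrium.

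Our results establish irregularity in the sense proposed in \cite{PW}, as a lack of invariant functions. We have not proved positive topological entropy, and we have not excluded flat or merely continuous constants of motion. We also leave open whether the meager set in part 1 of Theorem \ref{thm:analytic} can be taken to be null when $k\ge2$.

\appendix
\section{Missing proofs of Section \ref{sec:res}}\label{app:A}

\noindent\textbf{Proof of Lemma \ref{lem:ray}}
\begin{proof}
Replace $\mathcal X$ by a minimal algebraic subset with the stated properties. Irreducible components and singular loci are preserved by the scaling and by the local flow. So $\mathcal X$ is irreducible, and $\mathcal X^*=\mathcal X\setminus\{0\}$ is smooth. The quotient $\mathcal Z=\mathcal X^*/\C^*$ is a compact complex orbifold, of dimension $d$, say. Suppose that $D$ and $W$ are linearly independent everywhere on $\mathcal X^*$. Then $d\ge1$.

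Let $L$ be a common multiple of the weights. Put $\varrho=\sum_i|x_i|^{2L/w_i}$ and $\gamma=\partial\log\varrho$. The form $\gamma$ is scale invariant, and $\omega=\bar\partial\gamma$ descends to $\mathcal Z$. Up to a nonzero constant, $\omega$ is the pullback of the Fubini--Study form under the finite map $x\mapsto[x_i^{L/w_i}]_i$ to projective space. Hence $\int_{\mathcal Z}\omega^d\ne0$.

Equip $\mathcal X^*$ with the scale-invariant Hermitian metric $\sum_i\varrho^{-w_i/L}|dx_i|^2$. Let $D^\perp\ne0$ be the part of $D$ orthogonal to $W$, and define the $(1,0)$-form
\[
\beta=\gamma(D)\,\frac{\langle\,\cdot\,,D^\perp\rangle}{|D^\perp|^2}.
\]
Scaling multiplies $D$ by a constant, so $\beta$ is scale invariant. Since $\beta(W)=0$, it descends to $\mathcal Z$. We have $(\gamma-\beta)(D)=0$, and $D$ is holomorphic. Applying $\bar\partial$ gives $\iota_D(\omega-\bar\partial\beta)=0$. The image of $D$ in $\mathcal Z$ is nowhere zero, so $(\omega-\bar\partial\beta)^d=0$.

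On the other hand, $\omega^d-(\omega-\bar\partial\beta)^d$ is $\bar\partial$ of a form of type $(d,d-1)$, and so is exact. Stokes' theorem gives $\int_{\mathcal Z}\omega^d=0$, a contradiction.
\end{proof}

For a prime $p$, fix an extension of the $p$-adic valuation to $\overline\Q$. The words \emph{integral} and \emph{unit} refer to its valuation ring, and $\equiv$ denotes congruence modulo its maximal ideal.

\begin{lemma}\label{lem:cong}
Let $\vartheta$ be a resonance of odd prime order $p$, and let $a_m,b_m$ be integral at $p$ for $m\le p-1$. Then $R_\vartheta(a,b)\equiv a_{p-1}\pm i\,b_{p-1}$, with a sign that depends only on $\vartheta$.
\end{lemma}
\begin{proof}
Write $\vartheta=2\pi h/p$ and $\epsilon=(-1)^h$. Then $[p-1]=-\epsilon$. Also $(\epsilon q)^p=1$, so $q\equiv\epsilon$ and
\[
[m]=q^{m-1}+q^{m-3}+\dots+q^{1-m}\equiv m\epsilon^{m-1}.
\]
Thus $[m]^2-1$ is a unit for $2\le m\le p-2$, and the corresponding $X_m,Y_m$ are integral.

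Truncate $X$ and $Y$ after degree $p-2$, and put $\hat Y(w)=Y(\epsilon w)$. Let $f(x)=\sum_{m<p}a_mx^m$ and $g(y)=\sum_{m<p}b_my^m$, where the sums start with $a_1=b_1=1$. By \eqref{eq:curve}, up to terms of degree at least $p$,
\[
f(X)+i\epsilon w\hat Y'\equiv\phi_{p-1}w^{p-1},\qquad g(\hat Y)-i\epsilon wX'\equiv\psi_{p-1}w^{p-1}.
\]
Multiply these by $X'$ and $\hat Y'$ respectively, and add. The coefficient of $w^{p-1}$ in $f(X)X'+g(\hat Y)\hat Y'$ is then congruent to $\phi_{p-1}+i\epsilon\psi_{p-1}=R_\vartheta(a,b)$.

For $m<p-1$, the coefficient of $w^{p-1}$ in $X^mX'=(X^{m+1})'/(m+1)$ is divisible by $p$, and the same holds for $\hat Y$. Only $m=p-1$ remains, and it contributes $a_{p-1}+(i\epsilon)^pb_{p-1}$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:models}}
\begin{proof}
For type (A), homogeneity lets us rescale $(\mu,\nu)$. So only $\alpha=-\mu/\nu\in\C\cup\{\infty\}$ matters, and $\alpha\ne1$. Since $b=0$, we have
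\begin{equation}\label{eq:simple}
([m]^2-1)X_m=\phi_m\quad(2\le m\le N-2),\qquad R_\vartheta=\phi_{N-1},\qquad[m]^2=\frac{(1-\lambda^m)(1-\lambda^{-m})}{(1-\lambda)(1-\lambda^{-1})}.
\end{equation}

\emph{Case 1: $\alpha$ is an integer.} Take $(\mu,\nu)=(\alpha,-1)$ if $\alpha\ge2$, and $(\mu,\nu)=(-\alpha,1)$ if $\alpha\le0$. All $a_m$ are then nonnegative rationals, and $a_2>0$. For $\vartheta=2\pi/N$ we have $[m]>1$ when $2\le m\le N-2$. By induction these $X_m$ are positive, and so $R_{2\pi/N}>0$. By \eqref{eq:simple}, the values at the other resonances of order $N$ are Galois conjugates of this number. So every $N\ge3$ works.

\emph{Case 2: $\alpha\in\Q\setminus\Z$ or $\alpha=\infty$.} Take $\mu=1$ and $\nu=-1/\alpha$. Let $\ell$ be a prime that divides the denominator of $\alpha$, or any prime if $\alpha=\infty$. We use the valuation at $\ell$. Then $\nu\equiv0$, so $A_m:=m!\,a_m\equiv1$ for all $m$.

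Let $N=\ell^r+1$ with $r\ge1$, and let $\vartheta$ have order $N$. Since $\ell\nmid N$, the number $1-\lambda^m$ is a unit whenever $N\nmid m$. Hence $[m]^2$ and $[m]^2-1=[m-1][m+1]$ are units for $2\le m\le N-2$. Put $x_m=m!\,X_m$ and $y_m=m!\,\phi_m$, so that $x_1=1$, $y_1=0$ and $x_m+y_m=[m]^2x_m$. Fa\`a di Bruno's formula gives
\[
y_m=\sum_{\Pi}A_{|\Pi|}\prod_{B\in\Pi}x_{|B|},
\]
where $\Pi$ runs over the partitions of the set $\Z/m\Z$ into at least two blocks. By induction, all these numbers are integral.

Let $m=\ell^j$ with $1\le j\le r$. Translations permute the partitions and preserve the summands. Every nontrivial orbit has size divisible by $\ell$. The fixed partitions are those into the cosets of a subgroup, and there is one subgroup of each order $\ell^c$. Since the $\ell$th power map is additive in the residue field,
\[
y_{\ell^j}\equiv\sum_{c=0}^{j-1}x_{\ell^c}^{\,\ell^{j-c}}\equiv\big(x_{\ell^{j-1}}+y_{\ell^{j-1}}\big)^\ell=\big([\ell^{j-1}]^2\,x_{\ell^{j-1}}\big)^\ell.
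\]
So if $x_{\ell^{j-1}}$ is a unit, then $y_{\ell^j}$ is a unit, and for $j<r$ so is $x_{\ell^j}$. By induction, $(N-1)!\,R_\vartheta=y_{\ell^r}$ is a unit, and is therefore nonzero.

\emph{Case 3: $\alpha\in\C\setminus\Q$.} Take $(\mu,\nu)=(\alpha,-1)$. Then $R_\vartheta$ is a polynomial in $\alpha$ with algebraic coefficients, and it is not the zero polynomial, by Case 1. This settles transcendental $\alpha$. If $\alpha$ is algebraic, its minimal polynomial has degree at least two. By Chebotarev's theorem, it has no root modulo $p$ for infinitely many primes $p$. For large such $p$, the number $\alpha-j$ is a unit for every integer $j$. So $a_2,\dots,a_{p-1}$ are units, and Lemma \ref{lem:cong} shows that $R_\vartheta\ne0$ for every resonance of order $p$.

\emph{Case 4: type (B).} If $a_2b_2=0$, then \eqref{eq:lead} reduces the claim to Case 1 with $\alpha=-1$. Otherwise rescale so that $a_2=1$ and $b_2=\beta\in\R\setminus\{0\}$. Then $R_\vartheta$ is a polynomial in $\beta$ with algebraic coefficients, and it is nonzero at $0$. This settles transcendental $\beta$.

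Let $\beta$ be algebraic. Infinitely many primes $p$ split completely in the normal closure of $\Q(\beta)$. For large such $p$, both $\beta$ and $\beta^2+1$ are units, and $\beta^{p-1}\equiv1$. Lemma \ref{lem:cong} gives
\[
\beta R_\vartheta\equiv\beta(1\pm i\beta^{p-2})\equiv\beta\pm i.
\]
This is a unit, because $(\beta+i)(\beta-i)=\beta^2+1$ is one.
\end{proof}

\section{Missing proofs of Section \ref{sec:dyn}}\label{app:B}
We fix the frame and take $j=1$. Let $\Gamma$ be the group that rotates $z_1$ by $N$th roots of unity and rotates $z_2,\dots,z_k$ arbitrarily.

\begin{lemma}\label{lem:nf}
Let $\theta^0$ be active for mode $1$, with $\theta_1^0=\vartheta$ of order $N$, and let $K>N$. For $\theta$ near $\theta^0$ there are coordinate changes $h_\theta=\mathrm{id}+O(|z|^2)$, smooth in $\theta$, such that $h_\theta^{-1}Th_\theta=S_\theta+O(|z|^K)$. The map $S_\theta$ commutes with $\Gamma$ and preserves $|z_2|,\dots,|z_k|$. Its first component is
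\begin{equation}\label{eq:nf}
z_1e^{i\Omega(z,\theta)}+c(\theta)\,\bar z_1^{\,N-1}+O(|z|^N),
\end{equation}
where $\Omega=\theta_1+O(|z|^2)$ is real, $c$ is smooth and $c(\theta^0)\ne0$. All estimates are uniform in $\theta$.
\end{lemma}
\begin{proof}
We use the Birkhoff normal form with parameters (see \cite{MHO}). Up to $O(|z|^K)$, the map $T$ is $L_\theta$ composed with the time-one map of a polynomial Hamiltonian $H=O(|z|^3)$. Conjugating by the time-one map of a homogeneous Hamiltonian $\chi$ changes the terms of $H$ of that degree by $\pm(\chi-\chi\circ L_\theta)$, and leaves lower degrees unchanged. The powers of $L_{\theta^0}$ are dense in $\Gamma$. So for $\theta$ near $\theta^0$ we can remove, degree by degree, every monomial that is not $\Gamma$-invariant.

The resulting $H$ is $\Gamma$-invariant, so its flow preserves $|z_2|,\dots,|z_k|$. Its terms of degree at most $N$ are a polynomial in the $|z_l|^2$, together with multiples of $z_1^N$ and $\bar z_1^N$. This gives \eqref{eq:nf}.

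Suppose that $c(\theta^0)=0$. Complexify, treating $z$ and $\bar z$ as independent. Take the curve on which $z_1$ is a multiple of $w$ and all other coordinates vanish. Up to $O(w^N)$, it is invariant and $S_{\theta^0}$ acts on it by $w\mapsto\lambda w$. Its image under $h_{\theta^0}$, suitably scaled, solves \eqref{eq:curve} up to degree $N-1$. This is impossible, because the obstruction is nonzero.
\end{proof}

Choose $\varphi_0$ such that $c(\theta^0)\bar\lambda e^{-iN\varphi_0}>0$. Suppose that $z\to0$ with $|z|=O(|z_1|)$, that $\theta\to\theta^0$, and that $\arg z_1\to\varphi_0$ modulo $2\pi/N$. Then \eqref{eq:nf} gives
\begin{equation}\label{eq:push}
|S_\theta(z)_1|=|z_1|\Big(1+\big(|c(\theta^0)|+o(1)\big)|z_1|^{N-2}\Big).
\end{equation}

\noindent\textbf{Proof of Proposition \ref{prop:kill}}
\begin{proof}
Apply Lemma \ref{lem:nf} with $K=N+d$. Let $\Psi_\theta$ be the average of $\Phi_\theta\circ h_\theta$ over $\Gamma$. Since $d<N$, the $\Gamma$-average of $P_\theta$ is $\bar P_\theta(|z_1|,\dots,|z_k|)$. Since $S_\theta$ commutes with $\Gamma$, we have, uniformly in $\theta$,
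\begin{equation}\label{eq:avg}
\Psi_\theta\circ S_\theta-\Psi_\theta=O(|z|^K),\qquad\nabla\big(\Psi_\theta-\bar P_\theta(|z_1|,\dots,|z_k|)\big)=O(|z|^d).
\end{equation}

Let $z=r(\rho_1e^{i\varphi_0},\rho_2,\dots,\rho_k)$ with $r>0$ small, and vary only $\theta_1$. The argument of $S_\theta(z)_1/(\lambda z_1)$ is $\theta_1-\vartheta+O(r)$. By the intermediate value theorem, it vanishes at some $\theta=\theta(r)$, and $\theta(r)\to\theta^0$ as $r\to0$. For this parameter, $S_\theta(z)$ lies in the $\Gamma$-orbit of $((1+\delta)z_1,z_2,\dots,z_k)$. By \eqref{eq:push}, $\delta$ is asymptotic to a positive multiple of $r^{N-2}$.

Now use the first estimate in \eqref{eq:avg} and the mean value theorem. At some point between $z$ and $((1+\delta)z_1,z_2,\dots,z_k)$, the derivative of $\Psi_\theta$ with respect to $|z_1|$ is $O(r^{K-N+1})=O(r^{d+1})$. The second estimate then gives $\partial_1\bar P_\theta(r\rho+o(r))=O(r^d)$. The polynomials $\partial_1\bar P_\theta$ are homogeneous of degree $d-1$ with bounded coefficients. Dividing by $r^{d-1}$ finishes the proof.
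\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:ae}}
\begin{proof}
There are four steps.

\emph{1. The twist is nonzero almost everywhere.} Let $K=110$. Exclude the $\theta$ with $\langle n,\theta\rangle\in2\pi\Z$ for some $n\in\Z^k$ with $0<\|n\|_1\le K+1$. Near any other $\theta$, the Birkhoff normal form gives coordinates, tangent to the identity and analytic in $(z,\theta)$, in which
\[
T=S+O(|z|^K),\qquad S(z)_l=z_l\exp\big(i\Omega_l(|z_1|^2,\dots,|z_k|^2;\theta)\big),\qquad\Omega(0;\theta)=\theta.
\]
Let $\tau(\theta)=\partial_1\Omega_1(0;\theta)$. In this step write $\lambda=e^{i\theta_1}$ for arbitrary $\theta_1$. Let $\mathbf q=\partial/\partial z_1$ be the complex eigenvector of $L=L_\theta$ with eigenvalue $\lambda$. Let $B$ and $C$ be the second and third derivatives of $T$ at $0$ in the original coordinates $z$. The standard formula for the cubic coefficient \cite[Section 5.4]{Kuz} is
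\[
2i\lambda\tau=dz_1\Big(C(\mathbf q,\mathbf q,\bar{\mathbf q})+2B\big(\mathbf q,(I-L)^{-1}B(\mathbf q,\bar{\mathbf q})\big)+B\big(\bar{\mathbf q},(\lambda^2-L)^{-1}B(\mathbf q,\mathbf q)\big)\Big).
\]
So $\tau$ is a quotient of analytic functions on $(0,\pi)^k$. Let $\theta_1\to2\pi/3$, with the other $\theta_l\ne2\pi/3$ fixed. Up to a bounded term, the right side equals
\[
|d\bar z_1(B(\mathbf q,\mathbf q))|^2/(\lambda^2-\bar\lambda).
\]
The numerator has a nonzero limit. Otherwise \eqref{eq:curve} would be solvable for $m=2$ at $\vartheta=2\pi/3$, contrary to $R^1_{2\pi/3}(e)\ne0$. Hence $\tau$ is unbounded, and so $\tau\not\equiv0$.

After excluding the zeros of $\tau$ as well, we have removed a null set, which is countable if $k=1$. It now suffices to work in a small box $\mathcal B$, inside a slightly larger box $\mathcal B'$ on which the normal form is uniform and $|\tau|$ is bounded below. For $\omega\in\mathcal B'$ and small $r$, define the analytic function $\theta=\Theta(r,\omega)$ by $\Omega(r^2,0,\dots,0;\theta)=\omega$.

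\emph{2. Points that return along a ray.} Let $N\in\N$ be large, and let $\vartheta$ have order $N$. A \emph{cell} is a connected component of the set of $\omega'=(\omega_2,\dots,\omega_k)$ such that $(\vartheta,\omega')\in\mathcal B'$ and $|e^{iN\omega_l}-1|>N^{-3}$ for all $l\ge2$. For $k=1$ a cell is a single point. Take $\omega'$ in a cell, $0<r<N^{-1/5}$, $\varphi\in\R$ and $\theta=\Theta(r,(\vartheta,\omega'))$. We seek
\[
z=r\big((1+x)e^{i\varphi},y\big),\qquad(x,y)\in\R\times\C^{k-1},\quad|(x,y)|\le N^{-10},
\]
such that
\begin{equation}\label{eq:return}
T^N(z)=\big((1+\Delta)z_1,z_2,\dots,z_k\big)\quad\text{with $\Delta$ real and small.}
\end{equation}

Work in the variable $z/r$, on a ball of fixed radius. There $T-S=O(r^{K-1})$ in $C^1$. For $|m|\le N$, the first and second derivatives of $S^m$ are $O(N)$ and $O(N^2)$. So each map $S^{-m-1}TS^m$, $0\le m<N$, is $O(N^3r^{K-1})$-close to the identity in $C^1$. Their composition is $S^{-N}T^N$. It follows that $T^N-S^N=O(N^6r^{K-1})$ in $C^1$, and that the first $N$ iterates of $z$ have size $O(r)$.

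Condition \eqref{eq:return} consists of the equations $\arg\big((T^Nz)_1/z_1\big)=0$ and $\big((T^Nz)_l-z_l\big)/r=0$ for $l\ge2$. Divide the first by $2Nr^2\partial_1\Omega_1(r^2,0,\dots,0;\theta)$, and the others by $e^{iN\omega_l}-1$. Since $N\vartheta\in2\pi\Z$, the system becomes
\[
(x,y)+Q(x,y)+\mathcal E(x,y)=0.
\]
Here $Q$ comes from $S^N$, and satisfies $Q(0)=0$ and $DQ=O(N^{-6})$. The error $\mathcal E$ is $O(N^9r^{K-3})=O(rN^{-12})$ in $C^1$. By the contraction principle there is a unique solution, and it is $O(rN^{-12})$. By the implicit function theorem, the solution and $\Delta$ are analytic in $(r,\varphi,\omega')$. Also $\Delta=O(N^6r^{K-1})$.

\emph{3. On each cell, $\Delta\not\equiv0$.} By Lemma \ref{lem:frames}, the cell contains an $\omega'$ for which $\theta^0=(\vartheta,\omega')$ is active. Fix $N$, take $\varphi=\varphi_0$, and let $r\to0$. Then $\theta\to\theta^0$ and $z=re^{i\varphi_0}\mathbf e_1+o(r)$. The last relation also holds in the coordinates of Lemma \ref{lem:nf}, which we apply with remainder $O(|z|^{N+1})$. By \eqref{eq:push}, $|z_1|$ increases strictly at each of the first $N$ steps in those coordinates. So $T^N(z)\ne z$, and $\Delta\ne0$.

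The domain of $\Delta$ over a cell is connected. So the pairs $(r,\omega')$ at which $\Delta$ vanishes for all $\varphi$ form a null set, which is discrete if $k=1$. Remove from $\mathcal B$ the images of these sets under $\Theta$, for all of the countably many resonances and cells.

If $k\ge2$, consider also the points $\Theta(r,(\vartheta,\omega'))$ with $r<N^{-1/5}$, $\vartheta$ of order $N$, and $\omega'$ in no cell. They form a set of measure $O(N\cdot N^{-3})$. By the Borel--Cantelli lemma, only a null set of $\theta$ lies in infinitely many of these sets, and we remove it. Finally, we remove the $\theta$ that are not irrational.

\emph{4. Conclusion.} Fix a remaining $\theta\in\mathcal B$, and let $N\to\infty$ in $\N$. By \eqref{eq:gap}, there is a resonance $\vartheta$ of order $N$ with $0<(\vartheta-\theta_1)/\tau(\theta)<N^{-1/2}$. So there is a positive $r=O(N^{-1/4})$ with $\Omega(r^2,0,\dots,0;\theta)=(\vartheta,\omega')$ for some $\omega'$. By Step 3, for large $N$ this $\omega'$ lies in a cell, and \eqref{eq:return} holds with $\Delta\ne0$ for some $\varphi$.

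The function $\Phi$ takes the same value at $z$ and at $((1+\Delta)z_1,z_2,\dots,z_k)$. By Rolle's theorem, its derivative with respect to $|z_1|$ vanishes at a point $r(e^{i\varphi}\mathbf e_1+o(1))$. Dividing by $r^{d-1}$ gives $d\cdot P(e^{i\varphi}\mathbf e_1)=o(1)$. Since $\theta$ is irrational, $P(e^{i\varphi}\mathbf e_1)=P(\mathbf e_1)$ for all $\varphi$. So $P$ vanishes on $\C\mathbf e_1$.
\end{proof}

\end{document}
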